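# A Trichotomy for Agnostic Learning with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can one learn from noisy examples if the loss is unbounded and the labels need not have moments? Tsir Cohen and Kontorovich (2022) asked for a necessary and sufficient condition for Bayes consistency under such losses. Tsir Cohen, Hanneke and Kontorovich (2026) found one for noiseless data and compactly parameterized hypothesis classes, and left the agnostic case open.

We settle the agnostic case for every measurable class, with no compactness assumption, and for a family of losses that contains all powers of a metric. Suppose only that some hypothesis in the class has finite risk. Then there are three possibilities. The Bayes risk can be reached both almost surely and in mean; or it can be reached almost surely but not in mean; or every algorithm, on some distribution, has infinite risk at every sample size. The cases are distinguished by counting hypotheses up to bounded distance on countable sets of inputs. We also remove compactness from the noiseless theory, and characterize all dominated families of distributions that admit a consistent algorithm. The main tool is a variant of the infinite games of Bousquet, Hanneke, Moran, van Handel and Yehudayoff, in which the adversary must gradually disclose a hypothesis.

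## 1 Introduction

With a bounded metric loss, a single algorithm can approach the Bayes risk under every distribution. With an unbounded loss this is false, because errors on rare inputs can be large enough to make the risk infinite. The usual remedy is a moment condition, such as $\mathbf EY^2<\infty$ in least squares regression.

A moment condition says that a constant predictor has finite risk. This excludes some very easy problems, for instance $Y=X$ with $X$ Cauchy. It is natural to assume instead that *some member of a given class* has finite risk. We determine the classes for which this assumption suffices.

### 1.1 The learning problem

Let $\mathcal X$ and $\mathcal Y$ be nonempty Polish spaces, and let $\mathbb N=\{1,2,\dots\}$. The **loss** $\ell:\mathcal Y^2\to[0,\infty)$ is continuous, symmetric, and zero on the diagonal. For some constant $K\ge1$ it satisfies
$$\ell(y,y'')\le K\big(\ell(y,y')+\ell(y',y'')\big).\tag{1}$$
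A compatible metric on $\mathcal Y$ is such a loss, with $K=1$. So is any positive power of that metric, and in particular the squared loss.

A **predictor** is a universally measurable map $f:\mathcal X\to\mathcal Y$. Its **risk** under a distribution $P$ on $\mathcal X\times\mathcal Y$ is
$$R(f)=R_P(f)=\mathbf E\,\ell(f(X),Y)\in[0,\infty].$$
The **Bayes risk** $R^*=R_P^*$ is the infimum of the risks of all predictors.

An **algorithm** is a sequence of universally measurable maps $H_n:(\mathcal X\times\mathcal Y)^n\times\mathcal X\to\mathcal Y$. Given the first $n$ terms $S_n$ of an i.i.d. sequence from $P$, it outputs $\hat h_n=H_n(S_n,\cdot)$. We say that, on $P$, the algorithm

- is **consistent** if $R(\hat h_n)\to R^*$ almost surely;
- is **consistent in mean** if $\mathbf ER(\hat h_n)\to R^*$;
- **fails completely** if almost surely $R(\hat h_n)=\infty$ for all $n$.

### 1.2 Realizable and agnostic learning

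As in Bousquet et al. (2021), a class $\mathcal H$ is **measurable** if $\mathcal H=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$ for a nonempty Polish space $\Theta$ and a Borel map $\mathsf h:\Theta\times\mathcal X\to\mathcal Y$. We call $P$ **admissible** if $R_P(h)<\infty$ for some $h\in\mathcal H$.

The agnostic problem is to achieve
$$\limsup_{n\to\infty}R(\hat h_n)\le\inf_{h\in\mathcal H}R(h)\quad\text{almost surely, for every }P.\tag{2}$$
This requirement is vacuous unless $P$ is admissible. The realizable problem imposes it only when the right side is zero. Tsir Cohen, Hanneke and Kontorovich (2026) solved the realizable problem for metric losses, assuming that $\Theta$ is compact and $\mathsf h$ is continuous in $\theta$. They left the following open.

> **Question.** *For which classes $\mathcal H$ is agnostic learning with an unbounded loss possible?*

### 1.3 Basic examples

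In these examples $\mathcal X=\mathcal Y=\mathbb R$ and $\ell(y,y')=|y-y'|$. The assertions follow from Theorem 1.7 below.

**Example 1.1.** Let $\mathcal H$ consist of the translates $x\mapsto g(x-\theta)$ of a Lipschitz function $g$. One algorithm is consistent, and consistent in mean, on all admissible distributions. The choice $g(x)=x$ covers the Cauchy example above.

**Example 1.2.** Let $\mathcal H$ consist of the polynomials with rational coefficients. One algorithm is consistent on all admissible distributions, but none is consistent in mean on all of them.

**Example 1.3.** Let $\mathcal H=\{x\mapsto\theta x:\theta\in[0,1]\}$. Without noise, one example with $x\ne0$ identifies the target. With noise, every algorithm fails completely on some admissible distribution. Thus the realizable and agnostic problems have different answers even for compactly parameterized classes.

### 1.4 Main results

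Our first theorem says that these examples exhaust the possibilities.

**Theorem 1.4.** *Every measurable class is of exactly one of the following kinds.*

- **(I)** *Some algorithm is both consistent and consistent in mean on every admissible distribution.*
- **(II)** *Some algorithm is consistent on every admissible distribution. However, every algorithm has $\mathbf ER(\hat h_n)=\infty$ for infinitely many $n$ on some admissible distribution.*
- **(III)** *Every algorithm fails completely on some distribution with $\inf_{h\in\mathcal H}R(h)\le1$.*

In particular, (2) is achievable precisely in cases (I) and (II). If it is achievable even in probability, then the Bayes risk itself can be reached almost surely on all admissible distributions.

Two notions serve to tell the cases apart.

**Definition 1.5.** Two functions $f,g:\mathcal X\to\mathcal Y$ have the same **growth type** on $D\subseteq\mathcal X$ if $\ell(f(x),g(x))$ is bounded over $x\in D$. By (1), this is an equivalence relation.

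**Definition 1.6.** A **gap tree** assigns to each $t\ge1$ and each node $u\in\{0,1\}^{t-1}$ a point $x_u\in\mathcal X$ and two labels $y_u^0,y_u^1$, such that
$$\gamma_u:=\ell(y_u^0,y_u^1)\ge2^t.$$
Along a branch $b\in\{0,1\}^{\mathbb N}$ we write $(x_t,y_t,\gamma_t)=(x_u,y_u^{b_t},\gamma_u)$, where $u=(b_1,\dots,b_{t-1})$. We put
$$\operatorname{cost}(f,b)=\sum_{t\ge1}\frac{\ell(f(x_t),y_t)}{\gamma_t}.$$
The class $\mathcal H$

- **shadows** the tree if for every branch some $h\in\mathcal H$ satisfies $\ell(h(x_t),y_t)\le1$ for all $t$;
- **approximates** the tree if $\inf_{h\in\mathcal H}\operatorname{cost}(h,b)=0$ for every branch $b$;
- **realizes** the tree if for every branch $b$ some $h\in\mathcal H$ has $\operatorname{cost}(h,b)=0$.

Each condition concerns entire infinite branches. Finite paths would not do: the learnable class of Example 1.2 interpolates every finite path of the tree with $x_u=t$ and labels $0,2^t$.

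**Theorem 1.7.** *Let $\mathcal H$ be measurable.*

- *If $\mathcal H$ has one growth type on $\mathcal X$, it is of kind (I).*
- *If $\mathcal H$ has more than one growth type on $\mathcal X$ and shadows no gap tree, it is of kind (II).*
- *If $\mathcal H$ shadows a gap tree, it is of kind (III).*

*Moreover, $\mathcal H$ shadows no gap tree if and only if it has countably many growth types on every countable subset of $\mathcal X$.*

The same proof solves the realizable problem without compactness. The two usual meanings of realizability then lead to different answers (Example 2.4).

**Theorem 1.8.** *Let $\mathcal H$ be measurable.*

1. *If $\mathcal H$ approximates no gap tree, some algorithm is consistent on every $P$ with $\inf_{h\in\mathcal H}R_P(h)=0$. Otherwise, every algorithm fails completely on some such $P$.*
2. *If $\mathcal H$ realizes no gap tree, some algorithm is consistent on every $P$ for which some $h\in\mathcal H$ has $R_P(h)=0$. Otherwise, every algorithm fails completely on some such $P$.*

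The original question of Tsir Cohen and Kontorovich (2022) concerns distributions and mentions no class. A single distribution is always learnable by an algorithm that ignores its data, so we answer this question for families. A family is **dominated** if its members are absolutely continuous with respect to one $\sigma$-finite measure. Examples are all families on countable spaces and all families with Lebesgue densities.

**Theorem 1.9.** *For any family $\mathcal P$ of distributions with finite Bayes risks, the following are equivalent.*

- **(a)** *Some algorithm is consistent on every $P\in\mathcal P$.*
- **(b)** *Some algorithm satisfies, for every $P\in\mathcal P$, $\mathbf P\{R_P(\hat h_n)<\infty\}>0$ for at least one $n$.*

*If $\mathcal P$ is dominated, they are also equivalent to the following.*

- **(c)** *There are predictors $f_1,f_2,\dots$ such that every $P\in\mathcal P$ has $R_P(f_j)<\infty$ for some $j$.*

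For dominated families, then, a moment condition around one of countably many fixed functions is necessary and sufficient. Domination cannot be dropped (Example 2.2).

### 1.5 Technical overview

**Upper bounds.** The main task is to produce a countable list of data-dependent predictors, one of which has finite risk. A selection rule then eventually picks only predictors of finite risk. Any such predictor can be improved to the Bayes risk by bounded modifications.

We obtain the list from a game, following the method of Bousquet et al. (2021). There are two obstacles. First, a winning adversary in the usual game only produces a tree whose finite paths are fitted. We therefore require the adversary to supply integer *hints*, which force the fitting hypotheses to converge along each branch. Second, noisy labels need not stay within bounded distance of any hypothesis, so they cannot be fed to the game. We use rounded values of an unknown hypothesis of finite risk instead. The algorithm sees neither the hints nor the rounded values. It needs only finitely many of them, each from a countable set, so it can list all possibilities.

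**Lower bounds.** We give level $t$ of a branch mass about $1/\gamma_t$, so that each wrong turn costs a constant. Any fixed predictor takes infinitely many wrong turns on a random branch.

**Measurability.** The predictors in the list are indexed in part by ordinal values of the game. The Kunen–Martin theorem shows that countably many ordinals suffice. This makes the list countable and its members measurable. We make no claim of computational efficiency.

### 1.6 Related work

**Moment conditions.** Universal consistency goes back to Stone (1977); see Györfi et al. (2002) for the squared loss. Tsir Cohen and Kontorovich (2022) proved consistency for metric losses on separable metric spaces when $\mathbf E\ell(y_0,Y)<\infty$ for some $y_0$. For Polish spaces, this is the case of Theorem 1.7 in which $\mathcal H$ is a single constant function. Blanchard and Jaillet (2023) treat non-i.i.d. data under an empirical integrability condition. Losses satisfying (1) are used by Hanneke (2021).

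**Unbounded losses without noise.** The closest work is that of Tsir Cohen, Hanneke and Kontorovich (2026). They showed that $R^*<\infty$ does not suffice for learning. For compact, continuously parameterized classes, they characterized realizable learning by Littlestone trees with diverging gaps. We take from them these trees, the random-branch lower bound, and the idea that a game confines the label to a set of bounded diameter. Their upper bound excludes trees whose finite paths are fitted, their lower bound needs entire branches to be fitted, and compactness identifies the two. Our hints close this gap for all measurable classes.

**Games and trees.** The use of ordinal game values and the Kunen–Martin theorem to build measurable learners is due to Bousquet et al. (2021, Appendix B). Lemma 3.3 adapts their argument. Hanneke and Moran (2026) use such games for agnostic binary classification. Our hints are a form of the classical *unfolding* of games (Kechris, 1995, §21). Lu (2024, 2026) studies the difference between fitting all prefixes and fitting a whole sequence in online classification.

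## 2 Examples

### 2.1 Regular classes

**Example 2.1 (Continuous and convex classes).** If all members of $\mathcal H$ are continuous, their growth types on $\mathcal X$ are determined by a countable dense set. Such a measurable class is therefore agnostically learnable if and only if it has countably many growth types on $\mathcal X$.

A convex measurable class of real functions, with loss $|y-y'|^p$, is never of kind (II). Indeed, if $h_0-h_1$ is unbounded, it is unbounded on a countable set. The convex combinations of $h_0$ and $h_1$ have distinct growth types on that set.

### 2.2 Classes that require the game

The remaining examples use real labels and the absolute loss.

**Example 2.2 (No fixed list suffices).** For a unit vector $\theta\in\mathbb R^2$, let $h_\theta(x)=\|x\|$ if $x$ is a positive multiple of $\theta$, and $h_\theta(x)=0$ otherwise. All but countably many $h_\theta$ vanish on a given countable set. The class is therefore of kind (II).

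On the whole plane, however, the $h_\theta$ have distinct growth types. Given any predictors $f_1,f_2,\dots$, choose $h_\theta$ whose growth type differs from that of every $f_j$. Pick points $x_{jk}$ with $|f_j(x_{jk})-h_\theta(x_{jk})|\ge2^{j+k}$, give them masses $2^{-j-k}$, and label them by $h_\theta$. Every $f_j$ then has infinite risk. So the admissible distributions satisfy Theorem 1.9(a) but not (c).

**Example 2.3 (No decomposition removes the need for hints).** On $\mathcal X=\mathbb R^{\mathbb N}\times\mathbb N$, let
$$h_\theta(z,k)=k\,\mathbf 1\{\theta\in\{z_1,z_2,\dots\}\},\qquad\theta\in\mathbb R.$$
This class is of kind (II), for the same reason as before.

Yet every infinite subclass fits all finite paths of some gap tree. To see this, split a countably infinite set of its parameters into two infinite parts. Use the point $(z,2^t)$, where $z$ enumerates one part and $t$ is the current level, and recurse on both parts. Hence the class is not a countable union of classes without such trees.

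### 2.3 Two meanings of realizability

**Example 2.4.** On $\mathcal X=\mathbb N$, for $b\in\{0,1\}^{\mathbb N}$ and $k\in\mathbb N$, let
$$h_{b,k}(t)=2^tb_t+2^{-k-1}\Big(1+\sum_{i\ge1}b_i3^{-i}\Big).$$
The fractional part of a single value determines $(b,k)$, so the class realizes no gap tree. It approximates the tree with $x_u=t$ and labels $0,2^t$, since $\operatorname{cost}(h_{b,k},b)\le2^{-k}$. Together with Example 1.3, this shows that the three conditions of Definition 1.6 give three different criteria.

## 3 The adversarial setting

For the rest of the paper, fix a countable dense set $Q=\{q_1,q_2,\dots\}\subseteq\mathcal Y$. Let $\operatorname{rd}(y)$ be the first $q\in Q$ with $\ell(q,y)\le1$. It exists because $\ell$ is continuous, and the map $\operatorname{rd}$ is Borel.

To treat Theorems 1.7 and 1.8 together, we attach to each example an integer **scale**, which measures the tolerated error. Let $\mathcal E=\mathcal X\times\mathcal Y\times\mathbb N$. Throughout this section, $\Lambda$ is a Polish space and $G\subseteq\Lambda\times\mathcal E$ is a nonempty Borel set. We say that $\lambda$ **accepts** $e$ if $(\lambda,e)\in G$.

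**Theorem 3.1.** *At least one of the following holds.*

- **(A)** *There is a gap tree whose edges carry scales $s_u^0,s_u^1\in\mathbb N$, with $\gamma_u\ge2^t\max(s_u^0,s_u^1)$ at level $t$, such that on every branch a single $\lambda$ accepts all the triples $(x_t,y_t,s_t)$.*
- **(B)** *There are countably many universally measurable maps $F_j:\mathcal E^{m_j}\times\mathcal X\to Q$, with $m_j\ge0$, that have the following property. If one $\lambda$ accepts every element of $C\subseteq\mathcal E$, then for some $j$, some $a\in C^{m_j}$ and some $M\in\mathbb N$,*
$$\ell(F_j(a,x),y)\le Ms\qquad\text{for all }(x,y,s)\in C.$$

### 3.1 A game with hints

By Fact A.2, $G$ has a complete separable metric $d$ whose topology refines the one inherited from $\Lambda\times\mathcal E$ and has the same Borel sets. Fix a $d$-dense sequence $(g_i)$ in $G$. For $r\ge1$, define the Borel map
$$\eta_r:G\to\mathbb N,\qquad\eta_r(g)=\min\{i:d(g,g_i)<2^{-r}\}.$$

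A **challenge** for round $t$ is a pair of triples $e^0=(x,y^0,s^0)$ and $e^1=(x,y^1,s^1)$, with the same $x$, such that
$$\ell(y^0,y^1)\ge2^t\max(s^0,s^1).$$
These pairs form a closed subset of $\mathcal E^2$. Round $t$ of the game is played as follows.

- The adversary presents a hint $w_t\in\mathbb N^{t-1}$ and a challenge $(e^0,e^1)$.
- The learner selects $e_t\in\{e^0,e^1\}$.

A **record** is any sequence $v=(w_1,e_1,\dots,w_t,e_t)$ with $t\ge0$, $w_r\in\mathbb N^{r-1}$ and $e_r\in\mathcal E$. Records form a Polish space. We say that $\lambda$ **explains** $v$ if it accepts $e_1,\dots,e_t$ and
$$w_r=\big(\eta_r(\lambda,e_1),\dots,\eta_r(\lambda,e_{r-1})\big)\qquad\text{for all }r\le t.\tag{3}$$
The learner wins as soon as the record has no explanation, so this is a Gale–Stewart game. An explanation of a record also explains its prefixes. The set of explained records is a projection of a Borel set, and is therefore analytic.

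A **plan** of depth $n\le\infty$ assigns a hint and a challenge for round $t$ to every $u\in\{0,1\}^{t-1}$, for each finite $t\le n$. Every finite sequence of at most $n$ choices by the learner then produces a record. The plan is **live** if all these records are explained.

**Lemma 3.2.** *If there is a live plan of infinite depth, then (A) holds.*

**Proof.** The challenges of the plan form a gap tree with the required scales. Fix a branch, with hints $w_1,w_2,\dots$ and selected triples $e_1,e_2,\dots$. Let $\lambda_t$ explain its first $t$ rounds.

Fix $i$. By (3), for all $t\ge r>i$ the number $\eta_r(\lambda_t,e_i)$ equals the $i$th coordinate of $w_r$. Hence the points $(\lambda_t,e_i)$ with $t\ge r$ lie in one $d$-ball of radius $2^{-r}$. The sequence $(\lambda_t,e_i)_{t>i}$ is thus $d$-Cauchy and converges to a point of $G$. It converges to the same point in $\Lambda\times\mathcal E$. So $\lambda=\lim_t\lambda_t$ exists and accepts $e_i$. This limit does not depend on $i$. ∎

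### 3.2 Ordinal values

For countable ordinals $\kappa$, we define sets of records $A^\kappa$ by recursion.

- $A^0$ is the set of explained records.
- A record $v$ with $t-1$ rounds belongs to $A^{\kappa+1}$ if there are a hint $w$ and a challenge $(e^0,e^1)$ for round $t$ such that $(v,w,e^0)$ and $(v,w,e^1)$ both belong to $A^\kappa$.
- $A^\kappa=\bigcap_{\beta<\kappa}A^\beta$ if $\kappa$ is a limit ordinal.

We have $A^1\subseteq A^0$, and the successor operation is monotone. By transfinite induction the sets decrease with $\kappa$. By transfinite induction and Fact A.1, they are analytic.

**Lemma 3.3.** *If (A) fails, then the empty record lies outside $A^\alpha$ for some countable ordinal $\alpha$.*

**Proof.** The plans of finite depth form a Polish space, in which the live plans form an analytic set. Write $\pi'\prec\pi$ if $\pi'$ is live and extends $\pi$ by one level. This relation is analytic. An infinite descending chain would give a live plan of infinite depth, so Lemma 3.2 shows that $\prec$ is well-founded. By Fact A.3, its ranks are countable.

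Call the $2^n$ records of length $n$ of a depth-$n$ plan its terminal records. We claim that a plan $\pi$ whose terminal records lie in $A^\kappa$ has rank at least $\kappa$. We use induction on $\kappa$. The zero and limit cases are immediate. Suppose the terminal records lie in $A^{\kappa+1}$, and extend each by a hint and a challenge that witness this. The resulting plan $\pi'$ has its terminal records in $A^\kappa\subseteq A^0$. Thus $\pi'\prec\pi$, and $\pi'$ has rank at least $\kappa$. So $\pi$ has rank at least $\kappa+1$.

Now take any countable $\alpha$ larger than the rank of the plan of depth zero. ∎

### 3.3 Measurable predictors

**Proof of Theorem 3.1.** Suppose that (A) fails, and take $\alpha$ from Lemma 3.3.

*The maps.* An index $j$ consists of an ordinal $\kappa<\alpha$, an integer $t\ge1$, and hints $w_1,\dots,w_t$. There are countably many indices. Put $m_j=t-1$. For $a=(e_1,\dots,e_{t-1})$ and $x\in\mathcal X$, let
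$$T_j(a,x)=\big\{(y,s):\ (w_1,e_1,\dots,w_{t-1},e_{t-1},w_t,(x,y,s))\in A^\kappa\big\}.$$
Call $(s,i)\in\mathbb N^2$ *available* if some $y$ satisfies $(y,s)\in T_j(a,x)$ and $\ell(q_i,y)\le1$. Set $F_j(a,x)=q_i$, where $(s,i)$ is the lexicographically first available pair. If no pair is available, set $F_j(a,x)=q_1$.

The set of $(a,x)$ at which a given pair is available is analytic. Hence $F_j$ is universally measurable.

*The choice of $j$ and $a$.* Suppose $\lambda$ accepts every element of $C$. Let $V$ be the set of records that $\lambda$ explains and whose triples all belong to $C$. Then $V\subseteq A^0$. Also $V\not\subseteq A^\alpha$, because $V$ contains the empty record.

The least $\beta$ with $V\not\subseteq A^\beta$ is neither zero nor a limit. Write $\beta=\kappa+1$, so that $\kappa<\alpha$ and $V\subseteq A^\kappa$. Choose
$$v=(w_1,e_1,\dots,w_{t-1},e_{t-1})\in V\setminus A^{\kappa+1},$$
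and define $w_t$ from $\lambda$ by (3). Let $j=(\kappa,t,w_1,\dots,w_t)$ and $a=(e_1,\dots,e_{t-1})$.

*The bound.* Let $(x,y,s)\in C$. The record $(v,w_t,(x,y,s))$ belongs to $V\subseteq A^\kappa$, so $(y,s)\in T_j(a,x)$. In particular, a pair with first coordinate $s$ is available. By the definition of $F_j$, there is $(y',s')\in T_j(a,x)$ with $s'\le s$ and $\ell(F_j(a,x),y')\le1$.

Since $v\notin A^{\kappa+1}$, the triples $(x,y,s)$ and $(x,y',s')$ do not form a challenge for round $t$. That is, $\ell(y,y')<2^ts$. By (1),
$$\ell(F_j(a,x),y)\le K(1+2^ts)\le K2^{t+1}s.\qquad∎$$

## 4 Convergence in mean

This section determines when the expected risk can converge. Its first lemma is also the last step of our general algorithm.

### 4.1 From finite risk to the Bayes risk

**Lemma 4.1.** *There is a rule that takes a predictor $f:\mathcal X\to Q$ and $m$ i.i.d. examples, and returns a predictor $\hat g_m$, with the following property. Whenever $R(f)<\infty$, we have $R(\hat g_m)\to R^*$ almost surely and in mean. The value $\hat g_m(x)$ is a Borel function of $x$, the examples, and the values of $f$ at $x$ and at the sample points.*

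**Proof.** Fix a countable algebra $\mathcal A$ that generates the Borel sets of $\mathcal X$. Let $Q_N=\{q_1,\dots,q_N\}$ and $D_N=\max_{q,q'\in Q_N}\ell(q,q')$. A *patch* is a pair $(N,\psi)$, where $\psi:\mathcal X\to Q_N$ has level sets in $\mathcal A$. It turns $f$ into
$$f^{N,\psi}(x)=\begin{cases}\psi(x)&\text{if }f(x)\in Q_N,\\ f(x)&\text{otherwise.}\end{cases}$$
Fix an enumeration of the countably many patches. Assume $R(f)<\infty$ and write $\xi=\ell(f(X),Y)$. By (1),
$$\ell(f^{N,\psi}(X),Y)\le K(D_N+\xi).\tag{4}$$

*Step 1: the patched predictors have infimal risk $R^*$.* Let $g$ have finite risk. Let $g^{(k)}(x)$ be the first $q\in Q$ that is within $1/k$ of $g(x)$, in a fixed compatible metric, and satisfies $\ell(q,g(x))\le1$. The losses of $g^{(k)}$ converge pointwise to that of $g$ and are bounded by $K(1+\ell(g(X),Y))$. Thus $R(g^{(k)})\to R(g)$, and it suffices to consider $Q$-valued $g$.

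Let $g_N$ equal $g$ where both $f$ and $g$ take values in $Q_N$, and equal $f$ elsewhere. Dominated convergence gives $R(g_N)\to R(g)$. On $\{f\in Q_N\}$ the function $g_N$ takes values in $Q_N$, and off that set it equals $f$. Every measurable set is approximated in measure by members of $\mathcal A$. So we can choose $\psi$ such that $f^{N,\psi}(X)\ne g_N(X)$ has arbitrarily small probability. As the right side of (4) is integrable, $\inf_\psi R(f^{N,\psi})\le R(g_N)$.

*Step 2: the rule.* Put $\tau=m^{1/4}$. Let $\mathcal G_m$ consist of $f$ and of those $f^{N,\psi}$ for which $(N,\psi)$ is among the first $m$ patches and $D_N\le\tau$. Let $\hat g_m$ be the first minimizer over $\mathcal G_m$ of
$$\hat L(g)=\frac1m\sum_{i=1}^m\ell(g(X_i),Y_i)\,\mathbf 1\{\ell(f(X_i),Y_i)\le\tau\}.$$
Write $L(g)=\mathbf E\hat L(g)$ and $\Delta_m=\max_{g\in\mathcal G_m}|\hat L(g)-L(g)|$. By (4), each summand lies in $[0,2K\tau]$. Hoeffding's inequality and a union bound give
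$$\mathbf P\{\Delta_m>m^{-1/8}\}\le2(m+1)\exp\big(-m^{1/4}/(2K^2)\big).$$
So $\Delta_m\to0$ almost surely. Since $\Delta_m\le2K\tau$, it also tends to zero in mean.

On the event $\{\xi>\tau\}$, (4) bounds the loss of every $g\in\mathcal G_m$ by $2K\xi$. Hence
$$0\le R(g)-L(g)\le2K\,\mathbf E[\xi\,\mathbf 1\{\xi>\tau\}].$$
It follows that
$$R^*\le R(\hat g_m)\le\min_{g\in\mathcal G_m}R(g)+2\Delta_m+2K\,\mathbf E[\xi\,\mathbf 1\{\xi>\tau\}].$$
The first term on the right tends to $R^*$ by Step 1. The last tends to zero because $\xi$ is integrable. ∎

**Corollary 4.2.** *A class with one growth type on $\mathcal X$ satisfies (I).*

**Proof.** Fix $h_0\in\mathcal H$. By (1), $\operatorname{rd}\circ h_0$ has finite risk under every admissible distribution. Apply Lemma 4.1 to it. ∎

### 4.2 Two growth types force infinite expected risk

**Lemma 4.3.** *Suppose $\mathcal H$ has more than one growth type on $\mathcal X$. Then every algorithm has $\mathbf ER(\hat h_n)=\infty$ for infinitely many $n$ on some admissible distribution.*

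**Proof.** Choose $h_0,h_1\in\mathcal H$ and points $x_t$ with $\gamma_t:=\ell(h_0(x_t),h_1(x_t))\ge2^t$. Set
$$p_t=1/\gamma_t\quad(t\ge2),\qquad p_1=1-\sum_{t\ge2}p_t\ge\tfrac12.\tag{5}$$
For $i\in\{0,1\}$, define $P_i$ as follows. Draw $t$ with probability $p_t$. Output $(x_t,h_{1-i}(x_t))$ with probability $2^{-t}$, and $(x_t,h_i(x_t))$ otherwise. Both distributions are admissible, since $R_{P_i}(h_i)=\sum_tp_t\gamma_t2^{-t}<\infty$.

For every predictor $f$, (1) gives
$$R_{P_0}(f)+R_{P_1}(f)=\sum_tp_t\big[\ell(f(x_t),h_0(x_t))+\ell(f(x_t),h_1(x_t))\big]\ge\frac1K\sum_tp_t\gamma_t=\infty.$$
The sample consisting of $n$ copies of $(x_1,h_0(x_1))$ has positive probability under both distributions. Thus, for each $n$, the expected risk is infinite under at least one of them. One of the two works for infinitely many $n$. ∎

## 5 Almost sure convergence

In general, no predictor of finite risk is known in advance. We first show that a countable supply of guesses is enough, and then obtain that supply from the game.

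### 5.1 Selecting a predictor of finite risk

**Definition 5.1.** An **anchor system** for a family $\mathcal P$ is a countable collection of universally measurable maps $\varphi_j:(\mathcal X\times\mathcal Y)^{n_j}\times\mathcal X\to\mathcal Y$, with $n_j\ge0$, such that for every $P\in\mathcal P$ some $j$ satisfies
$$P^{n_j}\{S:R_P(\varphi_j(S,\cdot))<\infty\}>0.$$

**Lemma 5.2.** *If $\mathcal P$ has an anchor system, then some algorithm is consistent on every $P\in\mathcal P$.*

**Proof.** Composition with $\operatorname{rd}$ preserves finiteness of the risk, so we may assume that each $\varphi_j$ takes values in $Q$. Fix a sequence $j(1),j(2),\dots$ in which every index occurs infinitely often. Cut the data into consecutive disjoint blocks of lengths $n_{j(1)},n_{j(2)},\dots$. Let $f_i$ be the output of $\varphi_{j(i)}$ on block $i$, and let $N_i$ be the total length of the first $i$ blocks.

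Given $n$ examples, the algorithm proceeds as follows.

- Find the least $i\le n$ with $N_i<n$ and
$$\frac1{n-N_i}\sum_{k=N_i+1}^n\ell(f_i(X_k),Y_k)\le i.\tag{6}$$
If there is none, output the constant $q_1$.
- Otherwise, apply Lemma 4.1 to $f_i$ and the examples $N_i+1,\dots,n$. Output the resulting predictor $\hat g_{i,n}$.

This algorithm is universally measurable. Fix $P\in\mathcal P$. For some $j$ and some finite $B$, the output of $\varphi_j$ has risk at most $B$ with positive probability. The blocks are independent, so almost surely $R(f_i)\le B$ for infinitely many $i$. In particular, there is almost surely an index $I$ with $R(f_I)<I$.

Now fix $i$ and condition on the first $N_i$ examples. By the strong law for nonnegative variables, the average in (6) converges almost surely to $R(f_i)\in[0,\infty]$. By Lemma 4.1, $R(\hat g_{i,n})\to R^*$ almost surely on the event $\{R(f_i)<\infty\}$. With probability one, both statements hold for all $i$ at once.

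Consequently, for all large $n$, the index $I$ passes the test (6), and every $i<I$ with $R(f_i)=\infty$ fails it. The selected index therefore eventually lies in the finite set $\{i\le I:R(f_i)<\infty\}$. For each $i$ in this set, $R(\hat g_{i,n})\to R^*$. ∎

### 5.2 Anchors from the game

**Proposition 5.3.** *Let $\mathcal H$ be measurable. The family $\mathcal P$ has an anchor system in each of the following cases.*

1. *$\mathcal H$ shadows no gap tree, and $\mathcal P$ is the family of admissible distributions.*
2. *$\mathcal H$ approximates no gap tree, and $\mathcal P=\{P:\inf_{h\in\mathcal H}R_P(h)=0\}$.*
3. *$\mathcal H$ realizes no gap tree, and $\mathcal P=\{P:R_P(h)=0\text{ for some }h\in\mathcal H\}$.*

**Proof.** We apply Theorem 3.1 with the following nonempty Borel relations.

| Case | $\Lambda$ | $\lambda$ accepts $(x,y,s)$ when |
|---|---|---|
| 1 | $\Theta$ | $\ell(\mathsf h(\lambda,x),y)\le1$ |
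| 2 | $\Theta^{\mathbb N}$ | $\sum_k\ell(\mathsf h(\theta_k,x),y)\le s$, where $\lambda=(\theta_k)_k$ |
| 3 | $\Theta$ | $\ell(\mathsf h(\lambda,x),y)=0$ |

*Alternative (A) fails.* In case 1 it would give a shadowed tree, and in case 3 a realized tree. In case 2, every branch $b$ would have a sequence $(\theta_k)$ with
$$\sum_k\operatorname{cost}(\mathsf h(\theta_k,\cdot),b)\le\sum_t\frac{s_t}{\gamma_t}\le\sum_t2^{-t}=1.$$
These costs would tend to zero, so $\mathcal H$ would approximate the tree. Thus (B) holds in all three cases.

*The anchors.* Consider all maps
$$\varphi(S,x)=F_j\big((X_{i_1},y_1,s_1),\dots,(X_{i_m},y_m,s_m),x\big),\qquad m=m_j.$$
Here $j$, the positions $i_r$ and the scales $s_r$ are fixed. Each $y_r$ is specified to be either the observed label $Y_{i_r}$ or a fixed element of $Q$. There are countably many such maps. Each is universally measurable and uses a fixed finite prefix $S$ of the data.

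*Auxiliary labels and scales.* Fix $P\in\mathcal P$. We claim that there are $\lambda\in\Lambda$ and Borel functions $\tilde Y,\sigma$ of $(X,Y)$ such that
$$\lambda\text{ accepts }(X,\tilde Y,\sigma)\text{ a.s.},\qquad\tilde Y\in Q\cup\{Y\},\qquad\mathbf E\sigma<\infty,\qquad\mathbf E\ell(\tilde Y,Y)<\infty.$$

- In case 1, choose $h=\mathsf h(\lambda,\cdot)$ of finite risk. Take $\tilde Y=\operatorname{rd}(h(X))$ and $\sigma=1$. Then $\mathbf E\ell(\tilde Y,Y)\le K(1+R(h))$.
- In case 2, choose $\theta_k$ with $R(\mathsf h(\theta_k,\cdot))\le2^{-k}$. The sum $W=\sum_k\ell(\mathsf h(\theta_k,X),Y)$ is integrable. Take $\tilde Y=Y$ and $\sigma=1+\lfloor W\rfloor$, with $\sigma=1$ on the null set where $W=\infty$.
- In case 3, choose $\mathsf h(\lambda,\cdot)$ of zero risk. Take $\tilde Y=Y$ and $\sigma=1$.

*Some anchor has finite risk.* Almost surely, $\lambda$ accepts every element of $C=\{(X_i,\tilde Y_i,\sigma_i):i\ge1\}$. By (B), there are then one of our maps $\varphi$ and an integer $M$ such that
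$$\ell(\varphi(S,X_i),\tilde Y_i)\le M\sigma_i\qquad\text{for all }i.\tag{7}$$

Fix a pair $(\varphi,M)$ and condition on the prefix $S$ that $\varphi$ uses. If a fresh example violates $\ell(\varphi(S,X),\tilde Y)\le M\sigma$ with positive probability, then almost surely some later example violates it. Thus, outside a null event, (7) implies that this inequality holds for $P$-almost every example. In that case
$$R(\varphi(S,\cdot))\le K\big(M\,\mathbf E\sigma+\mathbf E\ell(\tilde Y,Y)\big)<\infty.$$
There are countably many pairs $(\varphi,M)$, so one of them satisfies (7) with positive probability. ∎

### 5.3 Gap trees force infinite risk

The next lemma is a version of the random-branch argument of Tsir Cohen, Hanneke and Kontorovich (2026).

Fix a gap tree. For a branch $b$, let $P_b$ be the law of $(x_t,y_t)$ when $t$ is drawn with the probabilities (5), computed from the gaps along $b$. Since $1/\gamma_1\le p_1\le1$,
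$$\operatorname{cost}(f,b)\le R_{P_b}(f)\le\gamma_1\operatorname{cost}(f,b).\tag{8}$$

**Lemma 5.4.** *Let $b$ be a sequence of independent fair bits. For every fixed $f$, almost surely $\operatorname{cost}(f,b)=\infty$. Moreover, every algorithm fails completely on $P_b$ for almost every $b$.*

**Proof.** By (1), at each node $u$ we can mark one edge $i$ with $\ell(f(x_u),y_u^i)\ge\gamma_u/(2K)$. At each level, the branch takes the marked edge with conditional probability $1/2$ given its past. It therefore takes infinitely many marked edges almost surely. Each contributes at least $1/(2K)$ to the cost.

There are only countably many finite samples made of the examples $(x_u,y_u^i)$. An algorithm has countably many outputs on these samples. For almost every $b$, all these outputs have infinite cost, and hence infinite $P_b$-risk by (8). ∎

**Remark 5.5.** Gaussian noise is enough for the agnostic lower bound. Let $\mathcal Y=\mathbb R$ with loss $|y-y'|^p$, and suppose that $h_b\in\mathcal H$ shadows the branch $b$. Draw $X$ as under $P_b$, and let $Y$ be $h_b(X)$ plus an independent standard Gaussian. By (1), a predictor of finite risk has finite cost on $b$.

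All these distributions are dominated by one probability measure $\nu$: the product of a Gaussian with a measure that charges every point $x_u$. For each sample, the algorithm's output has infinite cost for almost every $b$. By Fubini's theorem, for almost every $b$ it has infinite cost on $\nu^n$-almost every sample, for every $n$. So the algorithm fails completely in this model too.

### 5.4 Dominated families

The following proof applies a metric median at each input. This use of medians is familiar from robust estimation; see Hsu and Sabato (2016).

**Proof of Theorem 1.9.** Since the Bayes risks are finite, (a) implies (b). The maps $H_n$ in (b) form an anchor system, and so do the predictors in (c). By Lemma 5.2, each of (b) and (c) implies (a).

It remains to derive (c) from (b) when $\mathcal P$ is dominated. We may take the dominating measure $\nu$ to be a probability measure.

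*The list.* For each $n$, fix a countable algebra generating the Borel sets of $(\mathcal X\times\mathcal Y)^n$. For $U$ in this algebra with $\nu^n(U)>0$, let $\nu_U=\nu^n(\cdot\mid U)$, and define
$$r_U(x,q)=\min\big\{r\in\mathbb N:\ \nu_U\{S:\ell(H_n(S,x),q)\le r\}>\tfrac12\big\}.$$
Let $f_U(x)$ be the first $q\in Q$ that minimizes $r_U(x,q)$. This gives countably many predictors, none of which depends on $P$.

*One of them has finite risk.* Fix $P\in\mathcal P$. By (b), there are $n$ and $N$ such that the set $B=\{S:R_P(H_n(S,\cdot))\le N\}$ has $P^n(B)>0$. Hence $\nu^n(B)>0$. Choose $U$ in the algebra with $\nu^n(U\triangle B)<\nu^n(B)/5$. Then $\nu_U(B)>3/4$. Put
$$\delta(x,y)=\int_B\ell(H_n(S,x),y)\,\nu_U(dS).$$
Tonelli's theorem gives $\mathbf E\delta(X,Y)\le N$.

Fix $(x,y)$ with $\delta=\delta(x,y)<\infty$. By Markov's inequality, the set
$$B'=\{S:\ell(H_n(S,x),y)\le4\delta\}$$
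has $\nu_U(B')>1/2$. On $B'$ we have $\ell(H_n(S,x),\operatorname{rd}(y))\le K(4\delta+1)$. Therefore
$$r_U(x,f_U(x))\le r_U(x,\operatorname{rd}(y))\le K(4\delta+1)+1.$$
Two sets of probability greater than $1/2$ intersect. So some $S\in B'$ also satisfies $\ell(H_n(S,x),f_U(x))\le K(4\delta+1)+1$. By (1),
$$\ell(f_U(x),y)\le K\big(K(4\delta+1)+1+4\delta\big)\le2K^2(4\delta+1).$$
Integrating gives $R_P(f_U)\le2K^2(4N+1)<\infty$. ∎

### 5.5 Summary

We now assemble the remaining theorems.

**Proof of Theorems 1.4 and 1.7.** Statements (I), (II) and (III) are mutually exclusive, because admissible distributions have finite Bayes risk.

If $\mathcal H$ has one growth type, Corollary 4.2 gives (I). If it has more than one and shadows no gap tree, then Proposition 5.3 and Lemma 5.2 give a consistent algorithm, and Lemma 4.3 gives the rest of (II). If $\mathcal H$ shadows a gap tree, then every $P_b$ has a hypothesis of risk at most $1$, and Lemma 5.4 gives (III). These three cases cover all measurable classes.

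It remains to prove the last assertion of Theorem 1.7. Suppose $\mathcal H$ shadows no gap tree, and let $D\subseteq\mathcal X$ be countable. Use the relation of case 1 of Proposition 5.3. For $h\in\mathcal H$, apply (B) to
$$C=\{(x,\operatorname{rd}(h(x)),1):x\in D\}.$$
It shows that $h$ has the same growth type on $D$ as some $F_j(a,\cdot)$ with $a\in(D\times Q\times\{1\})^{m_j}$. There are countably many such functions.

Conversely, suppose $\mathcal H$ shadows a gap tree and has only countably many growth types on the countable set $\{x_u\}$. Choose a representative of each type. Along every branch, some representative has bounded loss, and hence finite cost. This contradicts the first assertion of Lemma 5.4. ∎

**Proof of Theorem 1.8.** The positive assertions follow from cases 2 and 3 of Proposition 5.3, together with Lemma 5.2. If $\mathcal H$ approximates a gap tree, then (8) gives $\inf_{h\in\mathcal H}R_{P_b}(h)=0$ for every branch. If $\mathcal H$ realizes the tree, this infimum is attained. In both cases Lemma 5.4 gives the negative assertion. ∎

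## Appendix A. Mathematical background

We use three standard facts, all of which are in Kechris (1995).

**Fact A.1** (§14 and Theorem 21.10). *In Polish spaces, Borel sets are analytic. Analytic sets are closed under countable unions, countable intersections, Borel preimages and projections. Every analytic set is universally measurable.*

**Fact A.2** (Theorem 13.1). *If $G$ is a Borel subset of a Polish space, then the space has a finer Polish topology, with the same Borel sets, in which $G$ is closed and open. In particular, $G$ is Polish in that topology.*

The rank of a point $z$ under a well-founded relation $\prec$ is defined recursively by $\operatorname{rank}(z)=\sup\{\operatorname{rank}(z')+1:z'\prec z\}$.

**Fact A.3** (Kunen–Martin; Theorem 31.1). *The ranks of a well-founded analytic relation on a Polish space are bounded by a countable ordinal.*

We also use that universal measurability is preserved by composition, and by integrating one variable of a nonnegative function against a probability measure. The latter follows from Tonelli's theorem for completed product measures.
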